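# A Polytope Dichotomy for Mirrored Stein Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrored Stein variational gradient descent (MSVGD) approximates a constrained target by moving particles in the dual space of a mirror map. We determine the compact convex domains on which the associated mirrored kernel Stein discrepancy (MKSD) can certify convergence. Among the mirror maps for which the method was introduced, those with Lipschitz inverse Hessian, a bounded-kernel MKSD can control weak convergence if and only if the domain is a polytope. On every polytope, we solve the mirrored Stein equation without losing derivatives, for targets that may be multimodal and unbounded at the boundary. As a result, MSVGD with a Matérn kernel, $n$ particles and $n$ constant-size steps integrates all smooth functions with error $O(n^{-1/2})$, even with stochastic gradients. For bounded densities in dimension $d\ge4$, its Wasserstein exponent can be made arbitrarily close to the optimal $1/d$. On curved domains such as ellipsoids, every mirror map in the class gives a worst-case error that decays no faster than a power of $1/\log T$ in the number of steps $T$. The same holds for barrier mirror maps on every domain.

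## 1 Introduction

A particle sampler is most useful when a computable quantity certifies its output. For Stein variational gradient descent (SVGD, Liu & Wang, 2016), that quantity is the kernel Stein discrepancy (KSD). Shi, Liu & Mackey (2022) carried both the sampler and the discrepancy to constrained domains through a mirror map with Lipschitz inverse Hessian. Their MSVGD algorithm is accurate in experiments, including on sparse Dirichlet posteriors where projected SVGD fails.

The existing theory does not explain this success. The guarantee that MKSD controls convergence (Shi et al., 2022, Thm. 8) concerns a kernel on the dual space, while the experiments favor a kernel on the original domain. It also assumes that the dual target is distantly dissipative. We show that, on a compact domain and for this class of mirror maps, no target with a polynomial lower bound on its density meets that assumption. This excludes every Dirichlet and every uniform distribution.

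This paper identifies when the construction works. In Sec. 3, we solve the mirrored Stein equation on an arbitrary polytope and deduce that MKSD bounds integration error linearly. In Sec. 4, we prove a rigidity theorem: a Lipschitz inverse Hessian and exponential dual tails can coexist only on a polytope. Together these give our main result, the dichotomy of Thm. 6. In Sec. 5, we turn to the sampler. It attains Monte Carlo rates on polytopes and is exponentially slower, in the worst case, on curved domains or with a barrier. Our upper bounds allow stochastic gradients, a case that Shi et al. (2022) left open. Sec. 6 discusses limitations.

**Related work** Sun & Richtárik (2022) and Sharrock et al. (2023) analyze MSVGD with infinitely many particles. For unconstrained SVGD, Shi & Mackey (2023) gave the first finite-particle rate. Banerjee et al. (2025) obtained an $n^{-1/2}$ KSD rate by tracking the joint entropy of the particles, and Liu et al. (2026) reach that rate in $n^2$ steps under weaker assumptions. Our Thm. 7 adapts the joint entropy method. The Wasserstein bound of Banerjee et al., built on Kanagawa et al. (2022), holds in continuous time on $\mathbb R^d$ and raises the KSD to a power of about $1/(18d)$. Our power approaches $2/d$. Other recent guarantees for unconstrained SVGD and its variants are due to Balasubramanian et al. (2026), He et al. (2026) and Teolis & de Hoop (2026).

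Xu (2022) and Williams & Liu (2023) construct KSDs on bounded domains for testing and estimation, and Barp et al. (2022) study Sobolev Stein kernels on compact manifolds. Gan et al. (2017) prove Stein factors for the Dirichlet distribution. Bruveris et al. (2018) solve the divergence equation for smooth densities on manifolds with corners, which include simple polytopes. Our entropic mirror function is the toric potential of Guillemin (1994). Our rigidity theorem recalls the convexity theorem for moment maps (Atiyah, 1982), although the proof does not use it.

## 2 Background: Mirror Maps and Mirrored Stein Discrepancies

Throughout, $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior $\Theta^\circ$. All distributions are carried by $\Theta^\circ$, and the target has a positive $C^1$ density $p$ there. We write $q(f)=\mathbb E_q[f]$.

A *mirror function* $\psi\in C^3(\Theta^\circ)$ is strongly convex with $\|\nabla\psi\|\to\infty$ at $\partial\Theta$. Then $\eta=\nabla\psi(\theta)$ is a diffeomorphism onto $\mathbb R^d$. Its inverse $\theta(\eta)=\nabla\psi^*(\eta)$ has Jacobian
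$$A\triangleq(\nabla^2\psi)^{-1}.$$
We call $\psi$ *admissible* if $A$ is $L$-Lipschitz in $\theta$, in operator norm, for some $L$. This is the standing assumption of Shi et al. (2022, Sec. 3).

The dual target has density $p_H(\eta)=p(\theta(\eta))\det A(\theta(\eta))$ and score $b=\nabla_\eta\log p_H=A\nabla\log p+\nabla\cdot A$. The mirrored Stein operator has equivalent primal and dual forms:
$$\mathcal Mg=\frac{\nabla_\theta\cdot(pAg)}{p}=b^\top g+\operatorname{Tr}(A\nabla g)=\frac{\nabla_\eta\cdot(p_H\,g)}{p_H}.\tag{1}$$
For a matrix-valued kernel $K$ whose reproducing kernel Hilbert space (RKHS) consists of $C^1$ functions,
$$\mathrm{MKSD}_K(q,p)\triangleq\sup\{q(\mathcal Mg):\|g\|_{\mathcal H_K}\le1\}.$$
We call $K$ *bounded* if $\sup_\theta\|K(\theta,\theta)\|_{\rm op}<\infty$. The MKSD *controls weak convergence* if $\mathrm{MKSD}_K(q_j,p)\to0$ implies $q_j\Rightarrow p$.

A *primal kernel* is $K=kI$ for a positive definite $k\in C^2(\mathbb R^d\times\mathbb R^d)$ with RKHS $\mathcal H$. Primal kernels are bounded on $\Theta$. An example is the *Matérn kernel of order* $r>d/2+1$, whose RKHS is the Sobolev space $H^r(\mathbb R^d)$. For a primal kernel, let
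$$\xi(\theta)\triangleq k(\theta,\cdot)b(\theta)+A(\theta)\nabla_\theta k(\theta,\cdot),\qquad h_q\triangleq\mathbb E_q[\xi].$$
If $\xi$ is $q$-integrable, then $q(\mathcal Mg)=\langle h_q,g\rangle_{\mathcal H^d}$ and $\mathrm{MKSD}_k(q,p)=\|h_q\|_{\mathcal H^d}$. MSVGD with step size $\epsilon$ is the iteration
$$\eta^i_{t+1}=\eta^i_t+\epsilon\,h_{q^n_t}(\theta^i_t),\qquad\theta^i_t=\theta(\eta^i_t),\qquad q^n_t=\frac1n\sum_{i=1}^n\delta_{\theta^i_t}.\tag{2}$$

Some results use the following mass conditions, with positive constants $c_0,N,C_0,\gamma$.

- **(A1)** $p(B(x,s))\ge c_0s^N$ for all $x\in\Theta$ and $s\in(0,1]$.
- **(A2)** $p(\{\operatorname{dist}(\cdot,\partial\Theta)\le s\})\le C_0s^\gamma$ for all $s>0$.

Condition (A1) holds if $p$ is bounded below by a multiple of a power of $\operatorname{dist}(\cdot,\partial\Theta)$, and it holds with $N=d$ if $\inf p>0$. Condition (A2) holds with $\gamma=1$ if $p$ is bounded. Constants denoted by $C$ or hidden in $\lesssim$ may depend on $\Theta,\psi,p$ and the kernel.

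## 3 Stein's Equation and Entropic Mirror Maps

Let $\Theta=\{\theta:\ell_i(\theta)\ge0\text{ for all }i\}$ be any polytope, described by finitely many affine functions $\ell_i$ with gradients $a_i\ne0$. More than $d$ facets may meet at a vertex. We consider
$$\psi=\sum_i\ell_i\log\ell_i,\qquad p\propto e^{-V}\prod_i\ell_i^{\alpha_i-1},\tag{3}$$
where $V\in C^\infty(\Theta)$ and the $\alpha_i$ are any real numbers for which $p$ is integrable. No convexity of $V$ is assumed. Although $\nabla\log p$ can blow up at the boundary, the next result, proved in App. B.1, shows that the coefficients of $\mathcal M$ do not.

**Proposition 1** (Entropic mirror maps have bounded coefficients). *In the setting (3):*

*(a) $\psi$ is admissible.*

*(b) $A$ and $b$ are bounded and have bounded continuous derivatives in $\eta$.*

*(c) $p(\mathcal Mg)=0$ for every $g\in C^1(\Theta)$.*

To compare $q(f)$ with $p(f)$, we solve Stein's equation $\mathcal Mg=f-p(f)$. The operator degenerates on every face, yet the solution can be chosen smooth up to the boundary. The reason is the identity $\nabla^2\psi\,v=\sum_ia_i(a_i^\top v)/\ell_i$. If the velocity $v$ dilates space away from a face, each singular quotient on the right cancels exactly. App. B.2 uses such dilations to solve the equation one face at a time.

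**Theorem 2** (Stein factors on every polytope). *In the setting (3), there is a linear map $f\mapsto g_f$ from $C^\infty(\Theta)$ to $C^\infty(\Theta;\mathbb R^d)$ such that*
$$\mathcal Mg_f=f-p(f)\qquad\text{and}\qquad\|g_f\|_{C^m}\le C_m\|f\|_{C^m}\quad\text{for every integer }m\ge0.$$

Primal kernels therefore control convergence, as we prove in App. B.3.

**Theorem 3** (Primal MKSD controls integration and Wasserstein error). *Consider the setting (3) with a primal kernel $k$.*

*(a) If $\mathcal H$ is dense in $C^1(\Theta)$, then $\mathrm{MKSD}_k(q_j,p)\to0$ if and only if $q_j\Rightarrow p$.*

*(b) If $k$ is Matérn of order $r$, then for all $q$ and all smooth $f$,*
$$|q(f)-p(f)|\lesssim\|f\|_{C^{\lceil r\rceil}}\,\mathrm{MKSD}_k(q,p),\qquad W_1(q,p)\lesssim\mathrm{MKSD}_k(q,p)^{1/r}.$$

*(c) If, in addition, (A2) holds with $\gamma(r-2)>1$, then $W_1(q,p)\lesssim\mathrm{MKSD}_k(q,p)^{1/(r-1)}$.*

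**Remark** Part (a) covers Gaussian, inverse multiquadric (IMQ) and Matérn kernels. Their spectral densities are positive, so a compactly supported distribution that annihilates $\mathcal H$ has zero Fourier transform.

**Example 1** (Simplex, primal and dual kernels). Both simplex benchmarks of Shi et al. (2022) have the form (3), so the primal IMQ kernel controls convergence for both. The dual IMQ kernel of their Thm. 8 does not. Since $b$ is bounded, the corresponding Stein kernel is bounded and tends to zero as $\|\eta-\eta'\|\to\infty$. Thus $n$ widely separated dual points have squared MKSD $O(1/n)$, even if they all approach $\partial\Theta$. This is the bounded-score failure of Gorham & Mackey (2017, Thm. 10). In particular, the remark after Thm. 8 of Shi et al., which includes Dirichlet targets in that theorem, is incorrect.

## 4 Mirrored Stein Operators beyond Polytopes

We now let $\Theta$ be any convex body and allow the mirror function to depend on the target.

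### 4.1 Tails of the dual target

Write $\tau(R)\triangleq p_H(\{\|\eta\|>R\})$. A point of $\Theta$ is *exposed* if it is the unique maximizer of a linear function. We call $\Theta$ *curved* if its exposed points have positive upper box dimension. Ellipsoids with $d\ge2$, circular cylinders and the unit-trace positive semidefinite matrices of order at least two are curved. We call $\psi$ a *barrier* if it tends to infinity at some boundary point. The following theorem is proved in App. B.4.

**Theorem 4** (Light dual tails force a polytope). *Assume (A1).*

*(a) If $\psi$ is admissible and $\mathbb E_{p_H}[e^{\lambda\|\eta\|}]<\infty$ for some $\lambda>0$, then $\Theta$ is a polytope with at most $(1+2NL/\lambda)^d$ vertices.*

*(b) Suppose that $\psi$ is a barrier, or that $\psi$ is admissible and $\Theta$ is curved. Then there is $a>0$ such that $\tau(R)\ge R^{-a}$ for arbitrarily large $R$.*

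**Remark** A distantly dissipative $p_H$ has Gaussian tails, so (a) would apply for every $\lambda$ and leave at most one vertex. Hence the hypotheses of Shi et al. (2022, Thm. 8) never hold on a convex body with an admissible $\psi$ and a target satisfying (A1).

### 4.2 The dichotomy

Without an exponential moment, mass can reach the boundary unseen by every bounded kernel. The proof is in App. B.5.

**Theorem 5** (Heavy dual tails defeat every bounded kernel).

*(a) If $p_H$ has no exponential moment, there are distributions $q_j$ with $q_j(S)\to0$ for every compact $S\subset\Theta^\circ$ and*
$$\sup\{q_j(\mathcal Mg):g\in C^1(\Theta^\circ),\ \|g\|_\infty\le1\}\to0.$$
*In particular, $\mathrm{MKSD}_K(q_j,p)\to0$ for every bounded kernel $K$.*

*(b) Let $\Theta$ be strictly convex with $d\ge2$, let $\psi$ be admissible, and let $p$ be bounded and satisfy (A1). Then there are points $\theta_j\to\partial\Theta$ with $\mathrm{MKSD}_k(\delta_{\theta_j},p)\to0$ for every primal kernel.*

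We can now state our main result.

**Theorem 6** (Polytope dichotomy). *Let $\Theta$ be a convex body and $p\propto e^{-V}$ with $V\in C^\infty(\Theta)$. The following are equivalent.*

1. *$\Theta$ is a polytope.*
2. *For some admissible $\psi$ and some bounded kernel, the MKSD controls weak convergence to $p$.*
3. *For some admissible $\psi$, the dual target has an exponential moment.*

Indeed, Prop. 1 and Thm. 3 give $1\Rightarrow2$, Thm. 5(a) gives $2\Rightarrow3$, and Thm. 4(a) gives $3\Rightarrow1$.

## 5 Convergence Guarantees

We now analyze the sampler, allowing noisy gradients. In round $t$, the score $\nabla\log p$ at particle $j$ may be replaced by $\nabla\log p+Z_{t,j}$. Here $Z_{t,j}$ is a random function with pointwise mean zero and $C^1(\Theta)$ norm at most a fixed constant. The families $(Z_{t,j})_{j\le n}$ are independent across rounds and independent of the initialization. Minibatching a finite sum $V$ is an example.

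Set $\sigma^2=1/n$ if the $Z_{t,j}$ are also independent across particles, which includes exact gradients. Set $\sigma^2=1$ otherwise. The next theorem is proved in App. B.6.

**Theorem 7** (Finite-particle MSVGD with a constant step size). *Consider the setting (3) with a primal kernel and $\theta_0^i\overset{\rm iid}\sim q_0$. There are $\epsilon_0,C>0$, independent of $n,T$ and $q_0$, such that for $0<\epsilon\le\epsilon_0$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathrm{MKSD}_k(q^n_t,p)^2\le\frac{2\,\mathrm{KL}(q_0\|p)}{\epsilon T}+\frac Cn+C\epsilon\sigma^2.$$

Let $\hat q$ be the particle set $q_t^n$ at the round $t<T$ with the smallest MKSD, or at a uniformly random round. Thms. 3 and 7 and Jensen's inequality give the following rates.

**Corollary 8** (Monte Carlo rates on polytopes). *In Thm. 7, take $\epsilon=\epsilon_0$ and $T\ge n$ if $\sigma^2=1/n$. Take $\epsilon=\epsilon_0/n$ and $T\ge n^2$ otherwise. For a Matérn kernel of order $r$, uniformly over $q_0$ with bounded $\mathrm{KL}(q_0\|p)$,*
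$$\mathbb E\sup_{\|f\|_{C^{\lceil r\rceil}}\le1}|\hat q(f)-p(f)|\lesssim n^{-1/2},\qquad\mathbb E\,W_1(\hat q,p)\lesssim n^{-1/(2r)}.$$
*If (A2) holds with $\gamma(r-2)>1$, then $\mathbb E\,W_1(\hat q,p)\lesssim n^{-1/(2r-2)}$. For every kernel in Thm. 3(a), $\mathbb E\,W_1(\hat q,p)\to0$.*

**Remark** If $p$ is bounded and $d\ge4$, every $r>d/2+1$ satisfies $\gamma(r-2)>1$. Thus MSVGD attains $n^{-1/(d+\kappa)}$ for any $\kappa>0$. No distribution on $n$ points can improve on the order $n^{-1/d}$ (Dudley, 1969).

Our final result, proved in App. B.7, rules out such rates on curved domains and with barriers. Call a particle method *$B$-local* if it starts from i.i.d. draws of $q_0$ and moves each dual particle by at most $B$ per round. MSVGD is $B$-local for some $B$ if $\psi$ is admissible, $k$ is primal, and $\nabla\log p$ and the step sizes are bounded. With the RMSProp steps used by Shi et al. (2022), both MSVGD and their Stein variational mirror descent are $B$-local for every kernel.

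**Theorem 9** (Logarithmic lower bound). *Assume (A1), (A2) and either hypothesis of Thm. 4(b), and fix $B>0$. There is $c>0$ such that, for infinitely many $T$, every $B$-local method with any number of particles satisfies*
$$\sup_{q_0:\ \mathrm{KL}(q_0\|p)\le1}\mathbb E\,W_1(\hat q,p)\ge c\,(\log T)^{-(N+1)/\gamma}.$$
*Here $\hat q$ is the empirical measure at any round $t\le T$, which may be chosen adaptively.*

**Example 2** (Euclidean ball). Let $\Theta$ be the unit ball with $d\ge2$, and let $p\propto e^{-V}$ with $V$ smooth. Every admissible $\psi$, including the usual $-\log(1-\|\theta\|^2)$, obeys the lower bound $c(\log T)^{-(d+1)}$. The obstruction comes from admissibility. For the inadmissible choice $\psi^*(\eta)=\log\cosh\|\eta\|$, App. A shows that the $n^{-1/2}$ and $n^{-1/(2r)}$ rates of Cor. 8 hold.

## 6 Discussion

Within their original class of mirror maps, mirrored Stein operators can certify convergence with a bounded kernel exactly on polytopes. There, the entropic map with a primal kernel gives Monte Carlo rates. Barriers, the usual choice for mirror-Langevin methods, lose convergence control on every domain. On a strictly convex domain, Thm. 5(b) shows that a single particle near the boundary can have arbitrarily small MKSD. This matters for thinning and other procedures that minimize the discrepancy directly.

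The results have several limitations. Our constants depend on the dimension, the polytope and the target, and we have not tracked that dependence. The upper bounds concern MSVGD at its best or a random round, and the lower bound is a worst case over initializations. We do not treat unbounded polyhedra such as the orthant. Finally, Example 2 raises the question of whether every convex body has a mirror map, possibly inadmissible, that attains the rates of Cor. 8.

## A Details of Example 2

Let $\psi^*(\eta)=\log\cosh\|\eta\|$ and $t=\|\theta\|=\tanh\|\eta\|$. The matrix $A$ has radial eigenvalue $1-t^2$ and tangential eigenvalue $t/\operatorname{artanh}t$. Both are at most one, so $\psi$ is strongly convex. The second vanishes only logarithmically as $t\to1$, so $A$ is not Lipschitz. Moreover,
$$\log p_H(\eta)=-V(\theta(\eta))-2\log\cosh\|\eta\|+(d-1)\log\frac{\tanh\|\eta\|}{\|\eta\|}+\text{const}.$$
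This function and $\psi^*$ are smooth, with bounded derivatives of orders one to three. Hence Prop. 1(b) holds, and Prop. 1(c) follows as in App. B.1.

To obtain Thm. 2, take $f$ with $p(f)=0$. For a unit vector $e$ and $t\in[1/4,1]$, set
$$u(te)=-\frac1{t^d(1+t)\,p(te)}\int_0^1t_s^{d-1}(pf)(t_se)\,ds,\qquad t_s=t+s(1-t).$$
Then $\|u\|_{C^m}\lesssim\|f\|_{C^m}$ and $t^d(1-t^2)(pu)(te)=-\int_t^1s^{d-1}(pf)(se)\,ds$. Since $A\theta=(1-t^2)\theta$,
$$\mathcal M(u\theta)=p^{-1}t^{1-d}\,\partial_t\big(t^d(1-t^2)pu\big)=f.$$
Multiply $u$ by a smooth cutoff that equals one for $t\ge1/2$ and zero for $t\le1/3$. The residual is supported in $\{t\le1/2\}$, and Step 2 of App. B.2 removes it. The proofs of Thm. 3(a,b) and Thm. 7 use only Prop. 1(b,c) and Thm. 2, so they apply unchanged.

## B Proofs

### B.1 Proof of Prop. 1: Entropic mirror maps have bounded coefficients

We have $\nabla^2\psi=\sum_ia_ia_i^\top/\ell_i$. The $\ell_i$ are bounded and the $a_i$ span $\mathbb R^d$, so $\psi$ is strongly convex. For fixed $y\in\Theta^\circ$,
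$$\nabla\psi(\theta)^\top(y-\theta)=\sum_i(1+\log\ell_i(\theta))(\ell_i(y)-\ell_i(\theta))\to-\infty\quad\text{as }\theta\to\partial\Theta,$$
so $\psi$ is a mirror function. By Lem. 10, the vectors $w_i\triangleq Aa_i/\ell_i$ are bounded. The derivative of $A$ in the primal direction $e$ is $\sum_i(a_i^\top e)w_iw_i^\top$, which proves (a).

Let $\partial_u$ denote differentiation in the dual direction $u$, that is, in the primal direction $Au$. Using $Aa_i=\ell_iw_i$, we obtain
$$\partial_u\log\ell_i=w_i^\top u,\qquad\partial_uA=\sum_i(w_i^\top u)\,w_ia_i^\top A,$$
$$\partial_uw_j=\sum_i(w_i^\top u)(a_i^\top w_j)w_i-(w_j^\top u)w_j,\qquad\partial_u\log\det A=\sum_i(w_i^\top u)(a_i^\top w_i).$$
Thus $A$ and the $w_j$ have bounded dual derivatives, and
$$b=\sum_i(\alpha_i-1+a_i^\top w_i)\,w_i-A\nabla V.$$
This proves (b). For (c), the field $p_Hg$ and its divergence $p_H\mathcal Mg$ are integrable on $\mathbb R^d$, so the divergence integrates to zero. ∎

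### B.2 Proof of Thm. 2: Stein factors on every polytope

Subtracting a constant, assume $p(f)=0$. Call a linear map *regular* if it is bounded from $C^m$ to $C^m$ for every $m$.

**Step 1: the boundary.** List the nonempty proper faces $F_1,\dots,F_J$ in order of nondecreasing dimension. We construct compact sets $S_j\subset\Theta$, independent of $f$, and regular maps $f\mapsto(g_j,f_j)$ such that
$$f=\mathcal Mg_j+f_j,\qquad f_j=0\text{ outside }S_j,\qquad S_j\cap(F_1\cup\dots\cup F_j)=\emptyset.$$
Start with $S_0=\Theta$, $g_0=0$ and $f_0=f$.

For the inductive step, let $F=F_j$ and $I=\{i:\ell_i=0\text{ on }F\}$. Write $\theta=y+z$, where $y$ is the orthogonal projection of $\theta$ onto the affine hull of $F$. Then $\ell_i(\theta)=a_i^\top z$ for $i\in I$, while the other $\ell_i$ are positive on the relative interior of $F$.

The relative boundary of $F$ consists of earlier faces, so $S_{j-1}\cap F$ is a compact subset of $\operatorname{relint}F$. Choose nonempty relatively open sets $W'\Subset W\Subset\operatorname{relint}F$ with $S_{j-1}\cap F\subset W'$. If $F$ is a vertex, take $W'=W=F$. Let
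$$U=\{y+z:\ y\in W,\ \|z\|<\rho,\ a_i^\top z\ge0\text{ for }i\in I\}.$$
By compactness, for small $\rho>0$:

1. $\ell_i>0$ on $\overline U$ for every $i\notin I$.
2. Every point of $S_{j-1}$ with $\|z\|\le\rho$ has $y\in W'$.

By the first property, $U$ is a relatively open subset of $\Theta$, and every face meeting $\overline U$ contains $F$. So $\overline U$ misses all earlier faces.

On $U$, we have $p=\pi(z)\,\omega(y+z)$, where $\pi(z)=\prod_{i\in I}(a_i^\top z)^{\alpha_i-1}$ is homogeneous and $\omega$ is smooth and positive on $\overline U$. Put
$$\beta=d-\dim F+\sum_{i\in I}(\alpha_i-1).$$
In polar coordinates for $z$, the radial factor of $\pi(z)\,dz$ is $\|z\|^{\beta-1}$. Since $p$ is integrable, $\beta>0$. Define
$$u(y+z)=\frac1{\omega(y+z)}\int_0^1t^{\beta-1}(\omega f_{j-1})(y+tz)\,dt.$$
Differentiating under the integral gives $\|u\|_{C^m(U)}\lesssim\|f_{j-1}\|_{C^m}$. Euler's identity for $\pi$ and integration by parts in $t$ give
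$$\nabla\cdot(p\,u\,z)=\pi\,\big(\beta\,\omega u+z^\top\nabla(\omega u)\big)=p\,f_{j-1}.\tag{4}$$

Let $\chi(z)$ be smooth, equal to one for $\|z\|\le\rho/3$ and zero for $\|z\|\ge2\rho/3$. Set
$$g=\nabla^2\psi\,(\chi uz)=\chi u\Big(\sum_{i\in I}a_i+\sum_{i\notin I}\frac{a_i^\top z}{\ell_i}\,a_i\Big).$$
The expression in parentheses is smooth on $\overline U$. By the second property, $u=0$ when $y\notin W'$. Hence $g$ extends by zero to a smooth field on $\Theta$, and $f\mapsto g$ is regular. By (1) and (4), $\mathcal Mg=\chi f_{j-1}+u\,z^\top\nabla\chi$ on $U$, and $\mathcal Mg=0$ elsewhere. So $f\mapsto\mathcal Mg$ is regular too.

Put $g_j=g_{j-1}+g$ and $f_j=f_{j-1}-\mathcal Mg$. Then $f_j$ vanishes wherever $\|z\|<\rho/3$. Inside $U$ this follows from the formula for $\mathcal Mg$, and outside $U$ from the second property. Taking $S_j=(S_{j-1}\cup\overline U)\cap\{\|z\|\ge\rho/3\}$ completes the induction.

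**Step 2: the interior.** The function $G=pf_J$ is smooth and supported in the fixed compact set $S_J\subset\Theta^\circ$. By Prop. 1(c), $\int G=0$. Lem. 11 gives a field $v$ with $\nabla\cdot v=G$, supported in a fixed compact subset of $\Theta^\circ$ and depending regularly on $G$. By (1), $g_f=g_J+\nabla^2\psi\,v/p$ has the required properties. ∎

### B.3 Proof of Thm. 3: Primal MKSD controls integration and Wasserstein error

**(a)** Given a smooth $f$ and $\kappa>0$, choose $g\in\mathcal H^d$ with $\|g-g_f\|_{C^1}\le\kappa$. Since $A$ and $b$ are bounded,
$$|q(f)-p(f)|\le C\kappa+\|g\|_{\mathcal H^d}\,\mathrm{MKSD}_k(q,p).$$
This proves that the MKSD controls weak convergence. Conversely, $\mathrm{MKSD}_k(q,p)^2$ is the $q\otimes q$ integral of $\langle\xi(\theta),\xi(\theta')\rangle$. This function is bounded and continuous on $\Theta^\circ\times\Theta^\circ$, and its $p\otimes p$ integral is zero by Prop. 1(c).

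**(b)** Write $\mu=q-p$, and let $\delta>0$ be any upper bound on $\mathrm{MKSD}_k(q,p)$. Let $m=\lceil r\rceil$. A bounded convex domain has an extension operator that is bounded on both $L^2$ and $H^m$ (Stein, 1970, Ch. VI, Thm. 5). Interpolating between these norms on $\mathbb R^d$ gives, for smooth $g$,
$$|\mu(\mathcal Mg)|=|q(\mathcal Mg)|\lesssim\delta\,\|g\|_{C^0}^{1-r/m}\|g\|_{C^m}^{r/m}.$$
Taking $g=g_f$ proves the first claim.

For $t\in(0,1]$, say that a smooth function has *type* $(M,t)$ if its $C^j$ norm is $\lesssim Mt^{-j}$ for $0\le j\le m$. The last display and Thm. 2 show that
$$|\mu(\mathcal Mg)|\lesssim\delta Mt^{-r}\quad\text{and}\quad|\mu(f)|\lesssim\delta Mt^{-r}\qquad\text{for }g,f\text{ of type }(M,t).\tag{5}$$

Since $W_1$ is bounded, we may assume $\delta\le1$. Let $f$ be 1-Lipschitz on $\mathbb R^d$ and vanish at a point of $\Theta$. Let $\phi$ be an even, smooth, compactly supported probability density, and put $\phi_t(x)=t^{-d}\phi(x/t)$ and $\Psi_t(x)=(x/t)\phi_t(x)$. Then $\partial_t\phi_t=-\nabla\cdot\Psi_t$ and $\int\Psi_t=0$. Hence $v_t=f*\Psi_t$ has type $(t,t)$, and $\nabla\cdot v_t$ has type $(1,t)$. For $s\in(0,1]$, we have $\|f-f*\phi_s\|_\infty\lesssim s$ and $f*\phi_s=f*\phi_1+\int_s^1\nabla\cdot v_t\,dt$. Therefore
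$$|\mu(f)|\lesssim s+\delta+\int_s^1|\mu(\nabla\cdot v_t)|\,dt.\tag{6}$$
By (5), the integrand is $\lesssim\delta t^{-r}$. Taking $s=\delta^{1/r}$ proves (b).

**(c)** We first show that, for all $t,\rho\in(0,1]$,
$$|\mu(\nabla\cdot v_t)|\lesssim\rho^\gamma+\delta\,t^{1-r}/\rho.\tag{7}$$
For $\rho<t$ this follows from (5), so assume $\rho\ge t$. Let $\chi_\rho=\prod_i\chi(\ell_i/\rho)$, where $\chi:\mathbb R\to[0,1]$ is smooth, zero below $1$ and one above $2$. Then $\chi_\rho$ has type $(1,\rho)$. The functions $\nabla\chi_\rho$, $\chi_\rho\nabla^2\psi$ and $\chi_\rho\nabla\log p$ have type $(1/\rho,\rho)$. By (1),
$$\chi_\rho\,\nabla\cdot v_t=\mathcal M\big(\chi_\rho\nabla^2\psi\,v_t\big)-v_t^\top\big(\nabla\chi_\rho+\chi_\rho\nabla\log p\big).$$
The argument of $\mathcal M$ and the last term both have type $(t/\rho,t)$. So (5) gives $|\mu(\chi_\rho\nabla\cdot v_t)|\lesssim\delta t^{1-r}/\rho$.

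The function $1-\chi_\rho$ is supported within distance $C\rho$ of $\partial\Theta$. By (A2) and (5),
$$|\mu((1-\chi_\rho)\nabla\cdot v_t)|\lesssim(q+p)(1-\chi_\rho)=2p(1-\chi_\rho)+\mu(1-\chi_\rho)\lesssim\rho^\gamma+\delta\rho^{-r}.$$
As $\rho^{-r}\le t^{1-r}/\rho$, this proves (7).

Now take $s=\delta^{1/(r-1)}$ and, for $t\ge s$, take $\rho=(s/t)^{(r-1)/(1+\gamma)}$. Both terms in (7) then equal $(s/t)^{\gamma(r-1)/(1+\gamma)}$. This exponent exceeds one exactly when $\gamma(r-2)>1$. The integral in (6) is then $\lesssim s$, which proves (c). ∎

### B.4 Proof of Thm. 4: Light dual tails force a polytope

By (A1), for $s\in(0,1]$,
$$\tau(R)<c_0s^N\ \Longrightarrow\ \text{each }x\in\Theta\text{ has some }\eta_x\text{ with }\|\eta_x\|\le R,\ \|\theta(\eta_x)-x\|\le s.\tag{8}$$
Suppose first that $\psi$ is admissible, and extend $A$ continuously to $\Theta$.

**Step 1: $A$ vanishes at exposed points.** Let $x$ be the unique maximizer of $u^\top\theta$ on $\Theta$. For $\eta\in\mathbb R^d$ and $y\in\Theta^\circ$, monotonicity of $\nabla\psi$ gives
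$$(\eta+tu-\nabla\psi(y))^\top(\theta(\eta+tu)-y)\ge0.$$
Dividing by $t\to\infty$ shows that $\liminf u^\top\theta(\eta+tu)\ge u^\top y$. As $y$ is arbitrary, $\theta(\eta+tu)\to x$. Hence, for every $v$,
$$A(x)v=\lim_{t\to\infty}\int_0^1A(\theta(tu+sv))\,v\,ds=\lim_{t\to\infty}\big[\theta(tu+v)-\theta(tu)\big]=0.$$
It follows that $\|A(\theta)\|_{\rm op}\le L\|\theta-x\|$. Grönwall's inequality along the segment from $\eta$ to $\eta'$ yields
$$\|\theta(\eta')-x\|\le e^{L\|\eta'-\eta\|}\,\|\theta(\eta)-x\|.\tag{9}$$

**Step 2: a packing bound.** Let $P(\rho)$ be the largest number of exposed points with pairwise distances at least $\rho$. Suppose $\tau(R)<c_0s^N$ and $\rho\ge4s$. For two such points $x\ne x'$, (8) and (9) give
$$\rho-s\le\|\theta(\eta_{x'})-x\|\le e^{L\|\eta_{x'}-\eta_x\|}s.$$
So the points $\eta_x$ lie in a ball of radius $R$ and are separated by at least $L^{-1}\log(\rho/s-1)$. Comparing volumes,
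$$P(\rho)\le\Big(1+\frac{2LR}{\log(\rho/s-1)}\Big)^d.\tag{10}$$

**Step 3: part (a).** By Markov's inequality, we may take $R=(N/\lambda)\log(1/s)+C$. Letting $s\to0$ in (10) gives $P(\rho)\le(1+2NL/\lambda)^d$ for every $\rho>0$. This bounds the number of exposed points. A compact convex set is the closed convex hull of its exposed points (Straszewicz's theorem; Rockafellar, 1970, Thms. 18.6 and 18.7). Hence $\Theta$ is a polytope with at most that many vertices.

**Step 4: part (b).** Suppose, to the contrary, that $\tau$ decays faster than every power of $R$.

If $\Theta$ is curved and $\psi$ is admissible, then $P(4s)\ge s^{-\kappa}$ for some $\kappa>0$ along a sequence $s\to0$. We may take $R=s^{-\kappa/(2d)}$ in (10). This gives $P(4s)\lesssim s^{-\kappa/2}$, a contradiction.

If instead $\psi$ tends to infinity at $x\in\partial\Theta$, then for large $j$, (8) gives points $\theta_j$ with $\|\theta_j-x\|\le2^{-j}$ and $\|\nabla\psi(\theta_j)\|\le2^{j/2}$. By convexity,
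$$\psi(\theta_{j+1})-\psi(\theta_j)\le\nabla\psi(\theta_{j+1})^\top(\theta_{j+1}-\theta_j)\lesssim2^{-j/2}.$$
So $\psi(\theta_j)$ is bounded above, again a contradiction. This case does not use admissibility. ∎

### B.5 Proof of Thm. 5: Heavy dual tails defeat every bounded kernel

**(a)** We use the exponential tilting behind the classical link between isoperimetry and exponential tails (cf. Gromov & Milman, 1983). Fix $\lambda\in(0,1)$, and choose $R$ with $\mathbb E_{p_H}[e^{\lambda\min(\|\eta\|,R)}]>1/\lambda$. Let
$$\chi(\eta)=e^{\lambda\min(\|\eta\|,R)}\min\{1,(R'+1-\|\eta\|)_+\},\qquad Z=\int\chi\,p_H.$$
For large $R'$, we have $Z\ge1/\lambda$ and $e^{\lambda R}\tau(R')\le1$. Let $q$ have dual density $\chi p_H/Z$. The function $\chi$ is Lipschitz and compactly supported, with $\|\nabla\chi\|\le\lambda\chi+e^{\lambda R}\mathbf 1\{\|\eta\|>R'\}$ almost everywhere. For $\|g\|_\infty\le1$, integration by parts in (1) gives
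$$|q(\mathcal Mg)|=\frac1Z\Big|\int g^\top\nabla\chi\;p_H\Big|\le\lambda+\frac1Z\le2\lambda.$$
Also $q(\{\|\eta\|\le1/\lambda\})\le e/Z\le e\lambda$. Letting $\lambda\to0$ produces the sequence. The last assertion follows from $\|g(\theta)\|\le\|K(\theta,\theta)\|_{\rm op}^{1/2}\|g\|_{\mathcal H_K}$.

**(b)** By Thm. 4(a), $p_H$ has no exponential moment. So for each $\lambda>0$, there are $\eta_0$ of arbitrarily large norm with $p_H(\eta_0)\ge e^{-\lambda\|\eta_0\|}$. Since $p_H$ is bounded, $\log p_H(\eta)-2\lambda\|\eta-\eta_0\|$ attains its maximum at some $\eta_1$. Then
$$\|\nabla\log p_H(\eta_1)\|\le2\lambda,\qquad2\lambda\|\eta_1-\eta_0\|\le C+\lambda\|\eta_0\|.$$
Hence $\|\eta_1\|\to\infty$ as $\|\eta_0\|\to\infty$. This yields points $\theta_j\to\partial\Theta$ with $b(\theta_j)\to0$. Every boundary point is exposed, so $A(\theta_j)\to0$ by Step 1 of App. B.4. Thus $\|\xi(\theta_j)\|_{\mathcal H^d}\to0$. ∎

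### B.6 Proof of Thm. 7: Finite-particle MSVGD with a constant step size

Fix a round and its noise, and omit $t$. Let $h=h_{q^n}$, and let
$$\tilde h=h+\frac1n\sum_jk(\theta^j,\cdot)A(\theta^j)Z_j(\theta^j)$$
be the field actually used. Norms and inner products of these fields are taken in $\mathcal H^d$. The update is the map $\Phi$ of $\mathbb R^{nd}$ given by $\Phi(\boldsymbol\eta)^i=\eta^i+\frac\epsilon n\sum_j\Xi_j(\eta^i,\eta^j)$, where
$$\Xi_j(\eta,\eta')=k(\theta,\theta')(b+AZ_j)(\theta')+A(\theta')\nabla_{\theta'}k(\theta,\theta').$$
By Prop. 1(b), $\Xi_j$ has bounded continuous derivatives.

Write $\nabla\Phi=I+\epsilon(D+E)$. Here $D$ is block diagonal with blocks $\nabla_\eta\tilde h(\theta^i)$, and $E$ has blocks $E_{ij}=n^{-1}\nabla_{\eta'}\Xi_j(\eta^i,\eta^j)$. The reproducing property bounds $\tilde h(\theta)$ and $\nabla_\eta\tilde h(\theta)$ by $C\|\tilde h\|$. So, uniformly in $n$,
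$$\|D\|_{\rm op}+\|E\|_F+|\operatorname{Tr}E|\le C,\qquad\|D\|_F^2\le Cn\|\tilde h\|^2.$$
For small $\epsilon_0\le1$, we have $\|\nabla\Phi-I\|_{\rm op}\le1/2$, and $\Phi$ is a diffeomorphism by the contraction principle.

If $\|X\|_{\rm op}\le1/2$, the power series of the logarithm gives $\log\det(I+X)\ge\operatorname{Tr}X-\|X\|_F^2$. Since $\nabla\log p_H$ is Lipschitz,
$$\begin{aligned}J&\triangleq\log\frac{p_H^{\otimes n}(\Phi(\boldsymbol\eta))\det\nabla\Phi(\boldsymbol\eta)}{p_H^{\otimes n}(\boldsymbol\eta)}\\&\ge\epsilon\sum_i(\mathcal M\tilde h)(\theta^i)-Cn\epsilon^2\|\tilde h\|^2-C\epsilon\\&=n\epsilon\langle h,\tilde h\rangle-Cn\epsilon^2\|\tilde h\|^2-C\epsilon.\end{aligned}$$
Given the past, $\mathbb E\tilde h=h$ and $\mathbb E\|\tilde h\|^2\le\|h\|^2+C\sigma^2$. After decreasing $\epsilon_0$,
$$\mathbb EJ_t\ge\frac{n\epsilon}2\,\mathbb E\,\mathrm{MKSD}_k(q_t^n,p)^2-Cn\epsilon^2\sigma^2-C\epsilon.\tag{11}$$

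Now condition on all the noise, and regard $\sum_{t<T}J_t$ as a function of $\boldsymbol\eta_0$. The sum telescopes, so the change of variables formula gives $\int\exp(\sum_{t<T}J_t)\,p_H^{\otimes n}=1$. Jensen's inequality then yields
$$\mathbb E\sum_{t<T}J_t\le\mathrm{KL}(q_0^{\otimes n}\|p^{\otimes n})=n\,\mathrm{KL}(q_0\|p).$$
Summing (11) and dividing by $n\epsilon T/2$ finishes the proof. ∎

### B.7 Proof of Thm. 9: Logarithmic lower bound

Fix $R_0$ with $\tau(R_0)\le1/2$. By Thm. 4(b), we may take $R$ arbitrarily large with $\tau(R)\ge R^{-a}$. Set
$$T=\lfloor R/(5B)\rfloor,\qquad R_1=R_0+BT,\qquad w=1/(a\log R).$$
For large $R$, we have $w\le1$ and $R-BT>3R_1$. Consider the two initial distributions
$$q_0=p(\,\cdot\mid\|\eta\|\le R_0),\qquad q_0'=(1-w)\,p+w\,p(\,\cdot\mid\|\eta\|>R).$$
Their KL divergences to $p$ are at most $\log2$ and $w\log(1/\tau(R))\le1$, respectively.

Let $\bar q$ and $\bar q'$ be the mean outputs $\mathbb E\hat q$ from these two starts. By locality,
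$$\bar q(\{\|\eta\|\le R_1\})=1,\qquad\bar q'(\{\|\eta\|>3R_1\})\ge w.\tag{12}$$
Let $\Delta>0$ be the larger of the two expected errors. By convexity, $\bar q$ and $\bar q'$ are both within $\Delta$ of $p$ in $W_1$. Define $s$ by $2\Delta=c_0(s/2)^{N+1}$. We may assume $s\le1$, since otherwise $\Delta$ is bounded below by a constant.

For $x\in\Theta$, the 1-Lipschitz function $(s-\|\cdot-x\|)_+$ has $p$-mean at least $2\Delta$ by (A1). So $\bar q$ charges $B(x,s)$. By (12), this ball contains a point $\theta'$ with $\|\nabla\psi(\theta')\|\le R_1$.

Now let $\operatorname{dist}(\theta,\partial\Theta)\ge2s$ and $\eta=\nabla\psi(\theta)\ne0$. Apply the preceding observation to $x=\theta+2s\eta/\|\eta\|$. Monotonicity of $\nabla\psi$ gives
$$s\|\eta\|\le\eta^\top(\theta'-\theta)\le\nabla\psi(\theta')^\top(\theta'-\theta)\le3sR_1.$$
Thus every point with $\|\eta\|>3R_1$ lies within $2s$ of $\partial\Theta$. By (12), $\bar q'$ gives this layer mass at least $w$. Testing against $(3s-\operatorname{dist}(\cdot,\partial\Theta))_+$ and using (A2),
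$$sw\le3s\,C_0(3s)^\gamma+\Delta.$$
Conditions (A1) and (A2) at a boundary point imply $\gamma\le N$, so $w\lesssim s^\gamma$. Hence $\Delta\gtrsim w^{(N+1)/\gamma}\gtrsim(\log T)^{-(N+1)/\gamma}$. ∎

## C Lemmas

**Lemma 10** (Ben-Tal & Teboulle, 1990). *If finitely many vectors $a_j$ span $\mathbb R^d$, then $w_i=(\sum_ja_ja_j^\top/\ell_j)^{-1}a_i/\ell_i$ is bounded uniformly over all choices of $\ell_j>0$.*

**Proof** The vector $w_i$ is the least squares solution, with weights $1/\ell_j$, of the system $a_j^\top w=\mathbf 1\{j=i\}$. Let $S$ range over the sets of $d$ indices whose rows $a_j^\top$ form an invertible matrix $a_S$, and let $w^S$ solve the corresponding subsystem. Cramer's rule and the Cauchy–Binet formula give
$$w_i=\frac{\sum_S\lambda_Sw^S}{\sum_S\lambda_S},\qquad\lambda_S=\det(a_S)^2\prod_{j\in S}\ell_j^{-1}.$$
The finitely many vectors $w^S$ do not depend on the weights. ∎

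**Lemma 11** (Bogovskiĭ's formula). *Let $S\subset\Theta^\circ$ be compact. There are a compact $S'\subset\Theta^\circ$ and a linear map $G\mapsto v$, defined for smooth $G$ supported in $S$ with $\int G=0$, such that $\nabla\cdot v=G$, $\operatorname{supp}v\subset S'$, and $\|v\|_{C^m}\le C_m\|G\|_{C^m}$ for all $m$.*

**Proof** Fix a smooth probability density $\zeta$ supported in a closed ball in $\Theta^\circ$, and let $S'$ be the convex hull of $S$ and this ball. The field
$$v(x)=\int G(x-y)\,y\int_0^\infty\zeta(x+ty)(1+t)^{d-1}\,dt\,dy$$
is smooth, is supported in $S'$ and satisfies $\nabla\cdot v=G$ (Galdi, 2011, Lem. III.3.1 and its proof). For $x\in\Theta$, only $t\lesssim1/\|y\|$ contributes to the inner integral. So the kernel multiplying $G(x-y)$, and each of its $x$-derivatives, is $O(\|y\|^{1-d})$. This is locally integrable, and differentiating under the integral gives the bounds. ∎
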